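# Beyond One Budget: The Tabular Sample Complexity of Budget-Conditioned Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget-conditioned safe reinforcement learning adds the remaining safety budget to the state, masks unaffordable actions, and reuses each offline transition at many budgets. Since the budget update is known, one might expect this augmentation to require no extra data. We show that, up to logarithmic factors, this is true for one budget and false for two. We consider tabular problems with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. The cost critics are given exactly, and every state has an action that minimizes all of them. *First*, with two exactly enforced budgets, every learner needs $\tilde\Omega(SAH^3\min\{S,H\}/\varepsilon^2)$ transitions in the worst case to find an $\varepsilon$-optimal policy that obeys the mask. For $S\ge H$, the second budget therefore raises the horizon exponent from three to four. *Second*, a relabeling algorithm matches this rate for any number of budgets, and needs only $\tilde O(SAH^3/\varepsilon^2)$ transitions for one. *Finally*, if $N\ge2$ budgets may each be overdrawn by $\eta\le H^{-4}$, the factor $\min\{S,H\}$ becomes $\min\{S,H,N\ln(1/\eta)\}$ in both bounds.

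## 1 Introduction

Agents trained from logged data must often respect several limits at once, such as collision risk and energy use. Brahmanage and Kumar (2026) enforce such limits with budget-conditioned reachability RL (BCRL). They learn a cost critic, use it to track a budget and mask actions, and run an unconstrained offline algorithm on transitions relabeled with budgets. They prove safety for one cost and an exact critic. Their Appendix A.3 extends the method to several costs through a vector of budgets. We ask how data-efficient this approach can become when the critics are perfect and the offline algorithm is the best possible.

**Approach overview.** Two budgets can store a message. If their sum is fixed, their difference records the agent's earlier choices, and a final payment can test that record. We make the agent write a long guess into its budgets, wait for a rare transition, and earn reward only if the guess predicted the outcome. Comparing two actions then becomes almost as hard as learning their next-state distributions. One budget cannot be used in this way, because its values are totally ordered and more budget is always better.

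**Related work.** Without constraints, the minimax rate is $\tilde\Theta(SAH^3/\varepsilon^2)$ (Azar, Munos, and Kappen 2013; Sidford et al. 2018). It is unchanged by one expected-cost constraint that may be violated by $\varepsilon$ (Vaswani, Yang, and Szepesvári 2022). This is also the best lower bound we know of for our problem.

Sootla et al. (2022) and McMahan and Zhu (2024) enforce almost-sure constraints by state augmentation. The learning guarantees of the latter scale with the number of augmented states. Wang, Kallus, and Sun (2023) avoid this dependence for the single budget that arises in CVaR optimization, and our one-budget bound is in the same spirit. Lu and Yi (2026) use rounded budgets to learn under chance constraints.

Jin et al. (2020) show that an extra factor of $S$ is needed when the data must serve every reward function. We adapt their idea of testing one next-state distribution against many functions. Here there is only one known reward and one initial budget vector, and the budgets generate the test functions.

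**Our contributions are:**

- A lower bound showing that a second, exactly enforced budget costs a factor of $\min\{S,H\}$ in data, up to logarithms, even under adaptive sampling (Theorem 3.1).
- An upper bound for monotone budget trackers that depends on the *width* of the budget order, whatever its size (Theorem 4.3).
- The resulting minimax rate, up to logarithms, for any number of budgets and any overdraft $\eta\le H^{-4}$, given exact critics and Assumption 2.1 (Theorem 3.1 and Corollary 4.4).

## 2 Preliminaries

### 2.1 Constrained MDPs and Soft Budget-Tracking

We write $S$ and $A$ both for the finite state and action sets and for their sizes. The transition kernel is $T$, the initial distribution is $\mu_0$, rewards $r(s,a)$ lie in $[0,1]$, and cost vectors $c(s,a)$ lie in $[0,1]^N$. The expected discounted reward of a policy is $J_R(\pi)$. The $i$-th entries of the critics $V_C^*(s)$ and $Q_C^*(s,a)$ are the least expected discounted values of the $i$-th cost. Vector inequalities are coordinatewise.

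Given thresholds $\delta_{\rm init}$, the soft tracker of Brahmanage and Kumar sets

$$\delta_0=V_C^*(s_0)+\delta_{\rm init}-\mathbb E_{\mu_0}V_C^*,\qquad \delta_{t+1}=V_C^*(s_{t+1})+\frac{\delta_t-Q_C^*(s_t,a_t)}{\gamma}.$$

Its mask permits $a_t$ when $Q_C^*(s_t,a_t)\le\delta_t$. Define the *slack* $x_t=\delta_t-V_C^*(s_t)$ and the *charge* $e(s,a)=Q_C^*(s,a)-V_C^*(s)\in[0,H]^N$. Then $x_0$ is deterministic, the mask reads $e(s_t,a_t)\le x_t$, and

$$x_{t+1}=(x_t-e(s_t,a_t))/\gamma.\tag{1}$$

**Assumption 2.1.** We have $x_0\ge0$, and every state has a *free* action, one with $e(s,a)=0$.

For $N=1$ this is just feasibility. For $N\ge2$ it ensures that the mask never becomes empty.

**Lemma 2.2 (The Mask Is a Pathwise Constraint).** *A trajectory obeys the mask at all times if and only if $\sum_t\gamma^te(s_t,a_t)\le x_0$.*

*Proof.* The mask holds at time $t$ exactly when $x_{t+1}\ge0$. By (1), $\gamma^{t+1}x_{t+1}=x_0-\sum_{i\le t}\gamma^ie(s_i,a_i)$, and charges are nonnegative. ∎

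Let $\Pi(x)$ be the set of history-dependent policies with $\sum_t\gamma^te(s_t,a_t)\le x$ almost surely. Put $J^*=\sup_{\pi\in\Pi(x_0)}J_R(\pi)$. Stationary policies on the augmented state attain this value, so $J^*$ is the optimum that BCRL targets.

### 2.2 Learning from Data

The learner knows everything except $T$, including the exact critics. It may adaptively choose pairs $(s,a)$ and draw independent samples from $T(\cdot\mid s,a)$. Offline data are a special case.

**Definition 2.3 (Sample Complexity).** A policy is *$(\varepsilon,\eta)$-good* if it lies in $\Pi(x_0+\eta\mathbf 1)$ and has $J_R\ge J^*-\varepsilon$. Let $n^*$ be the least total number of samples with which some learner outputs such a policy, with probability at least $2/3$, on every instance with parameters $S,A,\gamma,N$ that satisfies Assumption 2.1.

Throughout, we assume

$$S\ge40,\qquad A\ge3,\qquad H\ge10,\qquad 0<\varepsilon\le1/20,\qquad 0\le\eta\le H^{-4}.\tag{2}$$

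With $\ln(1/0)=\infty$, define

$$D=\begin{cases}1,&N=1,\\ \min\{S,\ H,\ N\ln(1/\eta)\},&N\ge2.\end{cases}$$

## 3 The Price of a Second Budget

**Theorem 3.1 (Lower Bound).** *There is an absolute constant $c_0>0$ such that, under (2),*

$$n^*\ \ge\ c_0\,\frac{SAH^3}{\varepsilon^2}\cdot\frac{D}{\ln^2(2D)}.$$

*The hard instances have the same rewards, costs and transition supports, and satisfy $V_C^*=0$ and $Q_C^*=c$.*

On these instances the learner knows in advance which policies obey the mask. Soft tracking also coincides with the direct rule $\delta'=(\delta-c)/\gamma$, so the bound covers both variants of BCRL. We describe the construction here and give the proofs in Appendix A.1.

### 3.1 A Guessing MDP

Fix integers $m\le H/10$ and $b$, with $b$ dividing $m$, and a bias $\theta\in(0,1/2]$. Split $\{1,\dots,m\}$ into consecutive blocks of length $b$. A word in $\{\pm1\}^m$ is *even* if its product on every block is $+1$, and *odd* if its product on every block is $-1$. Choose $h$ with $8m\le2^h<16m$.

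**Definition 3.2 (Guessing Gadget).** The agent passes through five stages.

1. **Write.** It chooses an even word $w$, writing $w_j$ at time $j-1$. The state records only the position and the current block product. The last letter of each block is forced.
2. **Choose.** It descends a binary tree of depth $h$, reaching a leaf at time $t_0=m+h$.
3. **Wait.** Each leaf has $A-1$ actions, called *arms*. Each of the $K=2^h(A-1)$ arms has a hidden word $v$. Pulling it keeps the agent at the leaf with probability $\gamma$. Otherwise the agent *exits*, reaching outcome state $(j,o)\in\{1,\dots,m\}\times\{\pm1\}$ with overall probability $(1+\theta ov_j)/(2mH)$.
4. **Hold.** At an outcome state it may *stay*, or *go* to the last stage.
5. **Erase.** It chooses any word $w'\in\{\pm1\}^m$ in $m$ steps, and the state records only the position. A further action, *collect*, leads to an absorbing goal.

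The goal pays reward $1$ per step, and all other rewards are zero. Every state except the goal also has a *quit* action leading to an absorbing dead state. Unused actions are copies of quit.

The gadget has at most $2m+32m+2m+m+3\le40m$ states. Set the deadline $L=t_0+\lceil H\rceil$. Since $h\le m+2$, we have $L+m+2\le2H$, and so

$$\gamma^{L+m+2}\ge\gamma^{2H}\ge1/16.\tag{3}$$

### 3.2 Storing the Guess in the Budgets

The state forgets $w$, so the budgets must remember it. Two opposing constraints can force a discounted sum to take an exact value, as in Randour, Raskin, and Sankur (2017). The additional difficulty here is that discounting rescales the budgets during a wait of random length.

**Intuition.** Each step costs just enough to keep the sum of two budgets constant. Their difference holds a large term that acts as a clock, and small terms that encode $w$. The clock can be cancelled only by going at time $L$, when the scale of the small terms is known.

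Suppose $N\ge2$ and $H\ge700$. Group the costs into $p=\lfloor N/2\rfloor$ pairs, and set any unpaired cost to zero. Let

$$\kappa=\frac1{32H},\qquad \nu=\frac1{700H^2},\qquad k=\Big\lfloor\tfrac14\log_3\tfrac1\eta\Big\rfloor,$$

with $k=\lceil H\rceil$ if $\eta=0$. Assume $m\le pk$. Choose distinct vectors $\omega_1,\dots,\omega_m\in\mathbb R^p$, each equal to $\nu3^{-i}$ times a standard basis vector for some $1\le i\le k$.

**Definition 3.3 (Gadget Costs).** Quitting and the two absorbing states cost nothing. Collecting costs $1$ in every paired coordinate. Every other step costs $(1/H+d_i,\ 1/H-d_i)$ in pair $i$, where $d\in\mathbb R^p$ is as follows.

| Step | $d$ |
|---|---|
| write $w_j$ | $\gamma^{-(j-1)}w_j\omega_j$, plus $\kappa\mathbf 1$ if $j=1$ |
| descend, pull or stay | $0$ |
| go from $(j,o)$ | $-\gamma^{-L}(\kappa\mathbf 1+2o\,\omega_j)$ |
| erase $w'_j$ | $-\gamma^{-(L+j)}w'_j\omega_j$ |

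The thresholds are $\delta_{\rm init}=\mathbf 1$.

By (3), $\|d\|_\infty\le16(\kappa+\nu)\le1/H$, so all costs lie in $[0,1]$. Quitting is free, so $V_C^*=0$, $e=c$ and $x_0=\mathbf 1$. Assumption 2.1 therefore holds.

**Lemma 3.4 (The Budgets Enforce the Guess).**

1. *If a trajectory reaches the goal through $(j,o)$ with every discounted cost at most $1+\eta$, then it goes at time $L$ and $w_j=o$.*
2. *For every even $w$ and every arm, some policy in $\Pi(\mathbf 1)$ writes $w$, pulls that arm until it exits or time $L$ arrives, and reaches the goal whenever it exits to an outcome with $w_j=o$.*

### 3.3 Hiding the Best Arm

We give one arm, the *needle*, an even hidden word, and all other arms odd ones. Only the needle's word can be guessed perfectly. The next lemma shows that the needle is hard to recognize. It combines the paired perturbation of Paninski (2008) with the standard fact that the two parity classes have identical proper marginals.

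**Lemma 3.5 (Even and Odd Arms Look Alike).** *Suppose $m\le2^b$, and let $n_0=\lfloor mH/(512\theta^2)\rfloor$. The laws of $n_0$ samples from an arm with a uniformly random even word and from an arm with a uniformly random odd word are within total variation distance $1/8$.*

We will take $\theta$ of order $b\varepsilon/H$ and $b$ of order $\ln(2m)$. Examining one arm then takes about $mH^3/(\varepsilon b)^2$ samples. Copies of the gadget supply $\Omega(SA)$ arms, and $m$ can be of order $D$.

## 4 Offline RL with Monotone Budgets

Relabeling lets one sample estimate a Bellman backup at every budget. The statistical cost depends on how many different functions of the next state these backups involve.

**Definition 4.1 (Monotone Tracker).** A monotone tracker consists of a finite partially ordered set $X$ with an initial element, nonempty action sets $A(s,x)$, and updates $g(x,s,a)\in X$. For $y\le x$ we require

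$$A(s,y)\subseteq A(s,x),\qquad g(y,s,a)\le g(x,s,a)\quad\text{for all }a\in A(s,y).$$

Its *width* $W$ is the least number of chains that cover $X$.

The tracker defines an augmented MDP on states $\bar s=(s,x)$. For a function $V$ on these states, write

$$PV(\bar s,a)=\sum_{s'}T(s'\mid s,a)\,V(s',g(x,s,a)).$$

We call the vectors $V(\cdot,x)$ the *slices* of $V$. Put $\iota=\varepsilon/(8H)$, and call $V$ *regular* if it is nondecreasing in $x$ and takes values in $\iota\mathbb Z\cap[0,H]$.

**Lemma 4.2 (Regular Functions Have Few Slices).** *A regular function has at most*

$$M=\min\{W(1+SH/\iota),\ (1+H/\iota)^S\}$$

*distinct slices.*

*Proof.* Along a chain, each change of slice raises $\sum_sV(s,x)\in[0,SH]$ by at least $\iota$. The second bound counts all possible vectors. ∎

Algorithm 1 is the variance-reduced value iteration of Sidford et al. (2018), with two changes. It shares samples across budgets, and it keeps its iterates regular. The lower estimates and the batch sizes $n_1,n_2$ are specified in Appendix A.2.

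> **Algorithm 1: Monotone Relabeled Value Iteration**
>
> Start with $V=0$ and any allowed policy $\pi$. Let $E=\lceil\log_2(H/\varepsilon)\rceil$. For $u=H,H/2,\dots,H/2^{E-1}$:
>
> 1. Set $U=V$. From $n_1$ fresh samples of each $(s,a)$, compute lower estimates $\hat p_1$ of $PU$ at every budget.
> 2. Repeat $\lceil3H\rceil$ times:
>    - From $n_2$ fresh samples of each $(s,a)$, compute lower estimates $\hat p_2$ of $P(V-U)$ at every budget. Set $Q=r+\gamma(\hat p_1+\hat p_2)$.
>    - For each $(s,x)$, maximize $Q((s,y),a)$ over $y\le x$ and $a\in A(s,y)$, and round the maximum down to $\iota\mathbb Z$. If the result exceeds $V(s,x)$, store it in $V(s,x)$ and store the maximizing action in $\pi(s,x)$.
>
> Return $\pi$.

**Theorem 4.3 (Upper Bound in Terms of Width).** *Let $\lambda=\ln(SAH/\varepsilon)$. For any monotone tracker of width $W$, Algorithm 1 returns an $\varepsilon$-optimal policy of the augmented MDP with probability at least $2/3$. The number of samples it uses from each pair $(s,a)$ is*

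$$O\big(H^3\varepsilon^{-2}\lambda\,\min\{\lambda+\ln W,\ S\lambda\}\big).$$

One budget has width one, however fine its resolution. A grid of $N$ budgets with $q$ levels each has width at most $q^{N-1}$.

**Corollary 4.4 (Matching Upper Bound).** *Under (2),*

$$n^*=O\Big(\frac{SAH^3}{\varepsilon^2}\,D\,\ln^3\frac{SAH}{\varepsilon}\Big).$$

*An offline dataset with equally many independent samples from each pair suffices.*

Both results are proved in Appendix A.2. They bound samples only, since $X$ can be exponentially large.

## 5 Conclusion

With exact critics, relabeling makes one budget statistically free up to logarithms. This does not extend to budget vectors, whichever offline algorithm is used. Under Assumption 2.1 and for $S\ge H$, two exactly enforced budgets have minimax rate $\tilde\Theta(SAH^4/\varepsilon^2)$, and further budgets add at most logarithmic factors.

The result has three limits. With only two budgets, the full factor $\min\{S,H\}$ requires an overdraft that is exponentially small in that factor. We do not determine the rate for $\eta>H^{-4}$. Finally, the lower bound concerns policies that obey the mask up to the overdraft, and it does not apply to methods that enforce the constraints only in expectation.

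## Appendix A: Theoretical Results

### A.1 Lower Bound

#### Proof of Lemma 3.4

**1. Collecting requires the right time and the right guess.** Suppose the trajectory goes from $(j,o)$ at time $\tau$ and collects at time $t=\tau+m+1$. The terms $1/H$ contribute $1-\gamma^t$ to each paired cost, and collecting contributes $\gamma^t$. The discounted costs in pair $i$ are therefore $1\pm Z_i$, where

$$Z=\kappa\mathbf 1+\sum_lw_l\omega_l-\gamma^{\tau-L}\Big(\kappa\mathbf 1+2o\,\omega_j+\sum_lw'_l\omega_l\Big).$$

The hypothesis says that $\|Z\|_\infty\le\eta$. Note that $\|\sum_l\omega_l\|_\infty\le\nu/2$, $\|\omega_j\|_\infty\le\nu/3$ and $\nu\ge H^{-3}$.

If $\tau\ne L$, then $|1-\gamma^{\tau-L}|\ge1/H$, and $\gamma^{\tau-L}\le16$ by (3). Hence

$$\|Z\|_\infty\ge\frac\kappa H-\frac\nu2-16\cdot\frac{7\nu}6\ge\frac\kappa H-20\nu\ge\nu>\eta.$$

So $\tau=L$, and

$$Z=2\sum_lz_l\omega_l,\qquad z_l=\frac{w_l-w'_l}2-o\,\mathbf 1_{\{l=j\}}\in\{-2,\dots,2\}.$$

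Suppose some $z_l\ne0$, and consider the coordinate on which $\omega_l$ is supported. That coordinate of $Z$ is $2\nu3^{-k}$ times an integer combination of distinct nonnegative powers of $3$. The lowest nonzero coefficient is not divisible by $3$, so the combination is a nonzero integer. Thus $\|Z\|_\infty\ge2\nu3^{-k}$.

This exceeds $\eta$. For $\eta=0$ that is immediate, and for $\eta>0$ it follows from $\nu\ge\eta^{3/4}$ and $3^{-k}\ge\eta^{1/4}$. Therefore $z=0$, and $z_j=0$ forces $w_j=o$.

**2. A right guess can be collected.** After an exit with $w_j=o$, the policy stays until time $L$ and then goes. It erases with the word obtained from $w$ by flipping letter $j$, and collects. This gives $Z=0$. In every other case it quits by time $L$, and each cost is at most $1-\gamma^L+\kappa+\nu/2\le1$ by (3). ∎

#### Proof of Lemma 3.5

Label each sample by its coordinate $j$ if it exits, and by $0$ otherwise. Each label $j\ge1$ has probability $1/(mH)$, whatever the hidden word. Condition on the labels, and let $Y_j$ count the samples labeled $j$.

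Let $F_j^{\pm}$ be the law of the $Y_j$ observed signs when $v_j=\pm1$. Put $\bar F_j=(F_j^++F_j^-)/2$ and $\Delta_j=(F_j^+-F_j^-)/2$. The divergence per sign is $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$. Pinsker's inequality gives

$$\|\Delta_j\|_1=\mathrm{TV}(F_j^+,F_j^-)\le\theta\sqrt{2Y_j}.$$

Fix a block $B$. Under either prior, $\prod_{j\in I}v_j$ has mean zero for every nonempty proper subset $I$ of $B$. Averaging $\bigotimes_{j\in B}(\bar F_j+v_j\Delta_j)$ therefore gives

$$\bigotimes_{j\in B}\bar F_j\ \pm\ \bigotimes_{j\in B}\Delta_j,$$

with the plus sign for even words and the minus sign for odd words. These two laws are at total variation distance $\prod_{j\in B}\|\Delta_j\|_1$.

The counts are multinomial, so $\mathbb E\prod_{j\in B}Y_j\le(n_0/(mH))^b$. Blocks are independent given the labels. Summing over blocks and applying Jensen's inequality bounds the total distance by

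$$\frac mb\Big(\frac{2\theta^2n_0}{mH}\Big)^{b/2}\le m\,16^{-b}\le8^{-b}\le\frac18.\qquad∎$$

#### Proof of Theorem 3.1

**1. Parameters.** If $N\ge2$ and $H\ge700$, use the costs of Definition 3.3 and set

$$m_0=\min\{\lfloor S/40\rfloor,\ \lfloor H/10\rfloor,\ pk\}.$$

For $\eta>0$ we have $k\ge5$ and $pk\ge N\ln(1/\eta)/17$. For $\eta=0$ we have $pk\ge H$. Hence $D/80\le m_0\le D$.

Otherwise $D<700$, and we use a *cost-free variant* with $m_0=1$. All costs and thresholds are zero. The outcome $(1,+1)$ is itself the goal, and $(1,-1)$ is dead.

In both cases put

$$b=\max\{1,\lceil\log_2m_0\rceil\},\qquad m=b\lfloor m_0/b\rfloor,\qquad\theta=64b\varepsilon/H.$$

Then $m_0/2\le m\le2^b$ and $b\le\log_2(2D)$. Also $b\le m\le H/10$, so $\theta\le1/2$.

Take $G=\lfloor S/(40m)\rfloor$ disjoint gadgets, pad with dead states, and let $\mu_0$ be uniform on the gadgets' first states. We have $K\ge16$ and $GK\ge SA/20$. In each gadget, choose the needle uniformly. Give it a uniform even word and give the other arms uniform odd words. All these choices are independent.

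**2. A good policy must use the needles.** Let $\rho_t$ be the return available after the pull at time $t$ exits with $w_j=o$. By Lemma 3.4,

$$\rho_t=H\gamma^{L+m+2}\,\mathbf 1_{\{t<L\}},$$

with or without the overdraft. In the cost-free variant, $\rho_t=H\gamma^{t+1}$. In both cases an exit with $w_j\ne o$ earns nothing. Define

$$\Lambda=\frac1H\sum_{t\ge t_0}\gamma^{t-t_0}\rho_t.$$

This equals $H(1-\gamma^{\lceil H\rceil})\gamma^{L+m+2}$ in the first case and $\gamma^{t_0+1}/(1-\gamma^2)$ in the second. By (3), $\Lambda\ge H/32$.

For a policy $\pi$ started in a given gadget, and an arm $\alpha$ of that gadget, let

$$q(\alpha)=\frac1\Lambda\sum_t\rho_t\,\Pr\nolimits_\pi(\text{the agent exits by pulling }\alpha\text{ at time }t).$$

A pull occurs at time $t\ge t_0$ with probability at most $\gamma^{t-t_0}$, so $\sum_\alpha q(\alpha)\le1$. The hidden words affect only the destination of an exit, so $q$ is a function of $\pi$ alone.

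Given $w$ and an exit through an arm with word $v$, the probability that $w_j=o$ is $(1+\theta\langle w,v\rangle/m)/2$. Writing the needle's word and pulling the needle shows that $J^*\ge\Lambda(1+\theta)/2$.

An even word and an odd word differ in every block. For any arm other than the needle, the probability that $w_j=o$ is therefore at most $(1+\theta)/2-\theta/b$, a nonnegative number. Let $\bar q$ be the average of $q(\text{needle})$ over the gadgets. Every $\pi\in\Pi(x_0+\eta\mathbf 1)$ satisfies

$$J^*-J_R(\pi)\ge\frac{\Lambda\theta}b(1-\bar q)\ge2\varepsilon(1-\bar q).$$

So an $(\varepsilon,\eta)$-good policy has $\bar q\ge1/2$.

**3. Few samples cannot find the needles.** Suppose the learner draws at most $GK(n_0+1)/256$ samples. Call an arm *heavy* once the learner requests its $(n_0+1)$-th sample. Call a gadget *light* if it ends with at most $K/16$ heavy arms. At most $G/16$ gadgets fail to be light.

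Fix a gadget. Let $\mathbb P_\alpha$ be the law of the experiment when its needle is $\alpha$. Let $\mathbb P_0$ be the law when all its words are independent, uniform and odd. The other gadgets keep their prior under both laws.

Couple the two experiments so that they share the learner's random seed and the sample streams of all pairs other than $\alpha$. By Lemma 3.5, we can also make the first $n_0$ samples of $\alpha$ agree with probability at least $7/8$.

On that event, the runs coincide until $\alpha$ becomes heavy. If it never does, they output the same policy. If it does, and the gadget ends light under $\mathbb P_\alpha$, then in both runs $\alpha$ is among the first $\lfloor K/16\rfloor$ arms of the gadget to become heavy. Call such an arm *early*. We obtain

$$\mathbb E_\alpha[q(\alpha)\mathbf 1_{\rm light}]\le\tfrac18+\mathbb E_0\,q(\alpha)+\mathbb P_0(\alpha\text{ is early}).$$

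The average of the right side over $\alpha$ is at most $1/8+1/K+1/16\le1/4$. Averaging over gadgets, and adding those that are not light, gives $\mathbb E\bar q\le5/16$.

By Markov's inequality, the output is good with probability at most $5/8<2/3$. The learner thus fails the requirement on some fixed instance, and

$$n^*>\frac{GK(n_0+1)}{256}\ge\frac{SA}{20\cdot256}\cdot\frac{mH^3}{512\cdot64^2\,b^2\varepsilon^2}.$$

Since $m\ge D/1400$ and $b\le\log_2(2D)$, the theorem follows. ∎

### A.2 Upper Bound

**Lower estimates.** Let $f$ take values in $[0,B]$ and have standard deviation $\sigma$. From $n\ge2$ independent samples, form the mean $\bar f$ and the unbiased sample variance $\hat\sigma^2$. For $\ell\ge1$, each of the following holds with probability at least $1-2e^{-\ell}$:

$$|\bar f-\mathbb Ef|\le B\sqrt{\ell/n},\qquad|\bar f-\mathbb Ef|\le\sigma\sqrt{2\ell/n}+B\ell/n,\qquad|\hat\sigma-\sigma|\le2B\sqrt{\ell/n}.$$

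These follow from Hoeffding's inequality, Bernstein's inequality, and Theorem 10 of Maurer and Pontil (2009), respectively. Consequently, each of the next two statements holds with probability at least $1-4e^{-\ell}$:

$$0\le\mathbb Ef-\big(\bar f-\hat\sigma\sqrt{2\ell/n}-4B\ell/n\big)\le3\sigma\sqrt{\ell/n}+8B\ell/n,\tag{4}$$

$$0\le\mathbb Ef-\big(\bar f-B\sqrt{\ell/n}\big)\le2B\sqrt{\ell/n}.\tag{5}$$

Algorithm 1 takes $\hat p_1$ to be the bracketed estimate in (4) with $B=H$, and $\hat p_2$ to be the one in (5) with $B=u$. Its parameters are

$$\ell=\ln\big(12\,SA\,M^2E(\lceil3H\rceil+1)\big),\qquad n_1=\lceil3600H^3\ell/\varepsilon^2\rceil,\qquad n_2=\lceil3600H^2\ell\rceil.$$

#### Proof of Theorem 4.3

Let $V^*$ be the optimal reward value of the augmented MDP. We first assume that every estimate satisfies (4) or (5). We show by induction that the epoch with parameter $u$ starts with $V^*-U\le u$. This holds for $u=H$.

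**1. The iterates are regular lower bounds.** We maintain that $V$ is regular and

$$V(\bar s)\le r(s,\pi(\bar s))+\gamma PV(\bar s,\pi(\bar s))\quad\text{for all }\bar s.\tag{6}$$

Iterating (6) gives $V\le V^\pi\le V^*$. In particular $0\le V-U\le u$, as (5) requires.

Let $V'\ge V$ be the next iterate. It is the maximum of two functions that are nondecreasing in $x$, and its values lie in $\iota\mathbb Z$. Where the value is unchanged, (6) persists. If $(s,x)$ is updated using $y\le x$ and $a\in A(s,y)\subseteq A(s,x)$, then

$$V'(s,x)\le r(s,a)+\gamma PV((s,y),a)\le r(s,a)+\gamma PV((s,x),a).$$

The second inequality uses the monotonicity of $g$ and $V$. This gives $V'\le H$ and, since $V\le V'$, it gives (6) for $V'$.

**2. Each epoch halves the error.** Let $P_*$ and $r_*$ be the kernel and reward of an optimal deterministic policy. Let $\sigma_*(\bar s)$ be the standard deviation of $V^*$ at the next state under $P_*$. The corresponding standard deviation of $U$ is at most $\sigma_*+u$. By (4) and (5),

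$$V^*-V'\le\gamma P_*(V^*-V)+\xi,\qquad\xi=3(\sigma_*+u)\sqrt{\frac\ell{n_1}}+\frac{8H\ell}{n_1}+2u\sqrt{\frac\ell{n_2}}+\iota.$$

We bound the accumulated variance as in Azar, Munos, and Kappen (2013). Since $\gamma P_*V^*=V^*-r_*$,

$$\gamma\sigma_*^2\le\gamma P_*(V^{*2})-(V^*-r_*)^2\le2H-(I-\gamma P_*)V^{*2}.$$

Thus $(I-\gamma P_*)^{-1}\sigma_*^2\le2H^2/\gamma\le4H^2$. The matrix $(I-\gamma P_*)^{-1}/H$ is stochastic, so Jensen's inequality gives $(I-\gamma P_*)^{-1}\sigma_*\le2H^{3/2}$.

Every epoch has $u\ge\varepsilon$. After its $\lceil3H\rceil$ iterations,

$$V^*-V\le e^{-3}u+(I-\gamma P_*)^{-1}\xi\le\frac u{20}+\frac{6\varepsilon+3u+8\varepsilon+2u}{60}+\frac\varepsilon8\le\frac u2.$$

After $E$ epochs, $V^\pi\ge V\ge V^*-\varepsilon$.

**3. Failure probability and sample count.** Each batch is independent of the functions it is used to estimate. Until the first failure of (4) or (5), both $U$ and $V$ are regular. By Lemma 4.2, a batch then involves at most $M^2$ distinct functions for each $(s,a)$.

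There are $E(\lceil3H\rceil+1)$ batches. By the choice of $\ell$, a failure occurs with probability at most $1/3$. Each pair is sampled $E(n_1+\lceil3H\rceil n_2)=O(H^3\varepsilon^{-2}\lambda\ell)$ times, and $\ell=O(\min\{\lambda+\ln W,S\lambda\})$. ∎

#### Proof of Corollary 4.4

We give three monotone trackers. Each allows only policies in $\Pi(x_0+\eta\mathbf 1)$ and has optimal value at least $J^*-\varepsilon/2$. We then apply Theorem 4.3 with accuracy $\varepsilon/2$.

Let $t_1=\lceil H\ln(2H/\varepsilon)\rceil$. Following a policy for $t_1$ steps and then taking free actions loses at most $\gamma^{t_1}H\le\varepsilon/2$.

**1. Any number of budgets.** Let $X$ consist of all sequences of at most $t_1$ state–action pairs that obey the mask, with distinct sequences incomparable. Start from the empty sequence. Before length $t_1$, use the exact mask and append each pair. At length $t_1$, allow only free actions and keep the sequence fixed.

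All policies of this tracker lie in $\Pi(x_0)$, and they include the truncations just described. Moreover, $\ln W\le(t_1+1)\ln(SA)=O(H\lambda^2)$. This proves the bound with $\min\{S,H\}$ in place of $D$.

**2. One budget.** Let $X$ contain $0$ and all slacks reached by the sequences above, in their usual order. Start from $x_0$, allow the actions with $e(s,a)\le x$, and round the update (1) down to $X$.

The tracked slack never exceeds the true slack, and it equals the true slack up to time $t_1$. Here $W=1$, which proves the bound for $N=1$.

**3. Positive overdraft.** Let $X_1$ contain $H^2$ and all multiples of $\eta/H$ in $[0,H^2]$. Let $X=X_1^N$ with the coordinatewise order. Start from $x_0+\eta\mathbf 1$ rounded down, allow the actions with $e(s,a)\le x$, and round each update down. By Lemma 2.2, all policies of this tracker lie in $\Pi(x_0+\eta\mathbf 1)$.

Conversely, follow a policy in $\Pi(x_0)$, with true slack $x_t$ and tracked slack $\hat x_t$. We claim that in each coordinate

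$$\hat x_t\ge\min\{H^2,\ x_t+\gamma\eta\}.$$

This holds initially, because rounding below $H^2$ loses at most $\eta/H=(1-\gamma)\eta$. A coordinate equal to $H^2$ can pay any charge and remains at $H^2$, since $(H^2-H)/\gamma=H^2$. Any other coordinate is at least $x_t+\gamma\eta$, so it can pay the policy's charge. Its next value is at least $x_{t+1}+\eta$ before rounding, which proves the claim.

The tracker therefore allows every policy in $\Pi(x_0)$. Lines parallel to the first axis are chains, so

$$\ln W\le(N-1)\ln(H^3/\eta+2)\le2N\ln(1/\eta).$$

This proves the bound with $N\ln(1/\eta)$ in place of $D$. Taking the best applicable tracker completes the proof. ∎
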